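# Sketching the Robinson-Foulds Metric under Missing and Pruned Taxa

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pattengale, Gottlieb, and Moret showed that phylogenetic trees on the same taxa can be replaced by short random sketches from which their Robinson-Foulds (RF) distances can be approximated. In practice, trees are often compared after restriction to their common taxa or after the removal of rogue taxa, and the taxa to be deleted are unknown when a tree is sketched. For binary trees on at most $n$ taxa, sketched with shared randomness, we determine the cost of such deletions up to a factor of $\varepsilon^{-1}\,\mathrm{polylog}\,n$. If two taxon sets differ in at most $d$ taxa, sketches of size $\tilde O(d/\varepsilon^2)$ give, with high probability, a $(1\pm\varepsilon)$-approximation of the RF distance on the common taxa. Sketches of size $\tilde O(d^2/\varepsilon^2)$ do so simultaneously for every set of at most $d$ deleted taxa that includes the unshared ones. Decoding takes time nearly linear in the sketch size. We prove lower bounds of $\Omega(\min\{n,d/\varepsilon\})$ and $\Omega(\min\{n,d^2/\varepsilon\})$ bits for the two problems. Thus the cost of missing taxa is linear in their number, while the cost of pruning is quadratic.

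## 1 Introduction

The trees in a phylogenetic study seldom have exactly the same leaves. A gene may be absent from a few genomes, and different genes are absent from different ones. The usual remedy is to restrict each pair of trees to their common taxa before computing the distance of [Robinson and Foulds (1981)]; the result is sometimes called RF(−) [Cotton and Wilkinson (2007), Bansal (2020)]. Taxa are also deleted on purpose, because a few unstable "rogue" taxa can conceal agreement among the rest [Pattengale et al. (2011), Aberer et al. (2013)]. In either case, restriction followed by the algorithm of [Day (1985)] takes linear time for each pair of trees and each deleted set.

When no taxa are deleted, one can do much better. [Pattengale et al. (2007)] label the taxa at random, accumulate the labels along the edges, and reduce each tree once to a short vector, after which a comparison reads only two such vectors. Their method relies on a fixed taxon set. Deleting one taxon can take the distance between two trees from its maximum to zero, and a separate vector for every possible deleted taxon would take as much room as the tree. We therefore ask how large a sketch must be if up to $d$ taxa are to be deleted after it has been made.

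In this paper, we answer the question for binary trees, and we find that it has two answers. If the deleted taxa are exactly those that occur in only one of the two trees, then size $\tilde O(d/\varepsilon^2)$ suffices for a $(1\pm\varepsilon)$-approximation. If the user may delete further taxa, up to $d$ in all, then size $\tilde O(d^2/\varepsilon^2)$ suffices, and with high probability all queries are answered correctly at once. For fixed $\varepsilon$, both bounds are optimal up to logarithmic factors until they reach the size of the tree. We know of no earlier sublinear sketch for either problem.

Our construction borrows several ideas. For small distances, we decompose both trees in the same way and recover only the parts that differ, as is done for the edit distance of strings [Bhattacharya and Koucký (2023), Koucký and Saks (2024)]. We use the nested samples of skip lists [Pugh (1990)] and a weighted form of the chain reduction of [Allen and Steel (2001)]. For large distances, we combine additive edge labels [Amenta et al. (2003), Pattengale et al. (2007)] with erasure-locator polynomials [Forney (1965)], min-wise naming [Broder (1997)], and randomly truncated search [Chazelle et al. (2005)].

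In Section 2 we define the problems. In Section 3 we construct the sketches. In Section 4 we prove the lower bounds and compare the costs.

## 2 Terminology and Definitions

Taxa are integers in $\{1,\dots,n\}$. All trees are unrooted and binary, with leaves labeled by distinct taxa. Each edge induces a *bipartition* of the taxa. For two trees on the same taxa, $RF(T,T')$ is the number of bipartitions of $T$ that are not bipartitions of $T'$. Day's algorithm finds the shared bipartitions in linear time. The *restriction* $T|Y$ is the smallest subtree connecting $Y$, with vertices of degree 2 suppressed.

**Definition 1.** *Let $T$ and $T'$ have taxon sets $S$ and $S'$. A set $D$ is* admissible *if $S\triangle S'\subseteq D$ and $|D|\le d$. For admissible $D$ and $Y=S\setminus D=S'\setminus D$, put*
$$RF_D(T,T')=RF(T|Y,\;T'|Y).$$
*We write $RF_\cap$ for the case $D=S\triangle S'$.*

If a tree is rooted at a taxon $r$, the *cluster* of an edge is the side of its bipartition that avoids $r$. Two trees on the same taxa and with the same root share a bipartition exactly when they share the corresponding cluster.

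A *sketch* is computed from one tree, the parameters $n,d,\varepsilon$, and a random string shared by all sketches and the decoder. This string is independent of the trees, is accessible in constant time, and is not counted in the size. We assume $1\le d\le n$ and $1/n\le\varepsilon\le1/4$. A word has $O(\log n)$ bits, $\tilde O$ hides powers of $\log n$, and $H_n=\sum_{t\le n}1/t$. "With high probability" means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance.

## 3 Theoretical Basis for the Algorithm

We use two sketches, one for distances up to $O(d\log n/\varepsilon)$ and one for larger distances. Both rely on the cancellation of whatever the two trees have in common.

### 3.1 Recovering Sparse Vectors

We work in $\mathbb F_p$ for a sufficiently large prime $p=n^{O(1)}$. The following tool is standard; see, e.g., [Goodrich and Mitzenmacher (2011)].

**Lemma 1.** *For $s,M=n^{O(1)}$ there is a random linear map from $\mathbb F_p^M$ to $\mathbb F_p^{O(s\log n)}$ with the following property. For each $v$, with high probability, a decoder running in time $\tilde O(s)$ on the image of $v$ either returns $v$ or declines, and it declines only if $v$ has more than $s$ nonzero entries.*

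*Proof.* In each of $O(\log n)$ rounds, hash the indices into $2s$ cells. Each cell stores $\sum v_j$, $\sum jv_j$, and $\sum\gamma_jv_j$, where the $\gamma_j$ are random. The first two sums identify an entry that is alone in its cell, and the third rejects a false identification except with probability $1/p$. If there are at most $s$ nonzero entries, each is alone in some round with high probability. One more random linear combination of all entries checks the result. □

By linearity, the images of two vectors determine the image of their difference.

### 3.2 Small Distances

Let $R_0=\{1,\dots,n\}$, and form $R_i$ by keeping each member of $R_{i-1}$ independently with probability $1/2$.

**Definition 2.** *Suppose a tree contains at least two taxa of $R_i$. Its* joints *at level $i$ are its leaves in $R_i$ and the internal vertices all three of whose branches meet $R_i$. Its* pieces *at level $i$ are the components left when the joints are deleted. A tree with fewer than two taxa of $R_i$ has no pieces at level $i$.*

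A piece is a path between two joints, with a pendant subtree that avoids $R_i$ at each of its vertices. We identify a piece with its level and its sequence of pendant subtrees, up to reversal. We orient it by comparing the smallest taxa of the first and last subtrees.

Level 0 has no pieces. Every joint at level $i$ is a joint at level $i-1$, so the pieces are nested. A piece is *shared* if it occurs in both $T$ and $T'$.

**Lemma 2.** *If $RF_D(T,T')=k$ for some admissible $D$, then each level has at most $16(k+d)$ unshared pieces.*

*Proof.* We first show that cutting an edge, and suppressing the resulting vertices of degree 2, destroys or creates at most eight pieces at level $i$. Let $T_a$ be one side of the cut, and let $a$ be the endpoint of the edge on that side.

If $T_a$ has at most one taxon of $R_i$, it meets at most one old piece and has no new one. Otherwise, delete the joints of $T_a$ and let $Q$ be the component containing $a$. Every other component is a piece both before and after the cut. The only possible old joint in $Q$ is the vertex where the path from $a$ first meets the subtree of $T_a$ spanned by $R_i$. Hence $Q$ meets at most three old pieces and yields at most one new piece. This gives at most four changes on each side.

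It remains to turn $T$ and $T'$ into the same forest, apart from isolated vertices, with at most $k+d$ cuts each. Cut off the taxa of $D$. If the remaining trees differ, root them at a common taxon. For each shared cluster $C$ with $|C|\ge2$, let $C_1,\dots,C_j$ be the maximal shared clusters properly inside it. Each tree has exactly $j-2$ unshared clusters between these and $C$. Working upward, cut the edges above $C_3,\dots,C_j$. This takes $k$ cuts in all. In both trees, what remains of $C$ is the join of what remains of $C_1$ and $C_2$, so the forests agree. □

If a shared piece lies inside another shared piece in one tree, it does so in the other as well. The maximal shared pieces are therefore the same in both trees. Replacing each of them by an oriented *token* gives the *outlines* of $T$ and $T'$. A token carries a fingerprint of its piece [Karp and Rabin (1987)], the number of its pendant subtrees, and possibly a *summary* computed from the piece alone.

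**Lemma 3.** *Let $K\ge d$, and let each token occupy at most $w$ words. There is a sketch of size $\tilde O(Kw)$ such that, with high probability, a decoder given the sketches of $T$ and $T'$ either returns their outlines or declines, in time $\tilde O(Kw)$. It declines only if $RF_D(T,T')>K$ for every admissible $D$.*

*Proof.* The *record* of a piece at level $i$ is a canonical description of it in which the pieces at level $i-1$ are replaced by tokens. The record depends only on the piece. It has $O((j+1)w)$ words if the piece contains $j$ taxa of $R_{i-1}$. The *top record* describes the whole tree in the same way, at the highest level with at least two sampled taxa.

Fix a planar drawing of the tree. With high probability there are $O(\log n)$ levels, and at each level every run of cyclically consecutive taxa of $R_{i-1}$ that avoids $R_i$ has length $O(\log n)$. The taxa of a piece form at most two cyclic intervals. So all records, including the top record, have $O(w\log n)$ words. With high probability, distinct pieces also have distinct fingerprints.

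Store the top record directly. Write the other records, as nonzero words, into a vector indexed by level, fingerprint, and position within the record. Sketch this vector by Lemma 1 with $s=O(Kw\log^2n)$. Shared records cancel in the difference of two such vectors. By Lemma 2, the difference is recovered whenever some admissible $D$ has $RF_D\le K$.

Given the difference, start from the two top records and repeatedly expand every token whose record was recovered. The expansion stops exactly at the maximal shared pieces. □

For an admissible $D$ and a token $P$, let $\ell_P$ be the number of pendant subtrees of $P$ that have a taxon outside $D$. In both outlines, replace $P$ by a path carrying $\min\{\ell_P,4\}$ new leaves, the same ones and in the order given by the orientation of $P$. Delete the remaining taxa of $D$, and call the resulting trees $V$ and $V'$. A token with $\ell_P\ge4$ is *displaced* if the bipartition between its second and third new leaves is not shared by $V$ and $V'$.

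**Lemma 4.** *We have*
$$RF_D(T,T')=RF(V,V')+\sum_{P\text{ displaced}}(\ell_P-4)\;\ge\sum_{P\text{ displaced}}(\ell_P-3).$$

*Proof.* Begin with $T|Y$ and $T'|Y$. Replacing a common pendant subtree by a single leaf leaves the distance unchanged. So we may assume that each token is a common chain of leaves $p_1,\dots,p_\ell$.

Suppose $\ell\ge4$. Each tree has exactly $\ell-3$ bipartitions that separate $\{p_1,p_2\}$ from $\{p_{\ell-1},p_\ell\}$. All of them are shared if the two trees have the same taxa beyond the $p_1$ end of the chain, and none is shared otherwise. Every other nontrivial bipartition of either tree keeps $p_2,\dots,p_{\ell-1}$ together.

Deleting $p_3,\dots,p_{\ell-2}$ therefore merges the $\ell-3$ bipartitions into one and preserves all equalities and inequalities among the others. Doing this for every token proves the formula. The inequality holds because each displaced token contributes its own unshared bipartition to $RF(V,V')$. □

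When $D=S\triangle S'$, a shared piece contains no taxon of $D$, so the token itself gives $\ell_P$. For other sets we need a summary.

**Lemma 5.** *For $0<\delta\le1$, a piece has a summary of $O(d/\delta)$ words that yields, for every $D$ with $|D|\le d$, an integer $\hat\ell_P$ with $\ell_P\le\hat\ell_P\le(1+\delta)\ell_P$.*

*Proof.* List the taxon sets of the pendant subtrees with at most $d$ taxa, in increasing order of size. Store sets from this list until their total size reaches $d+d/\delta$ or the list ends. Let $\hat\ell_P$ be the number of pendant subtrees minus the number of stored sets contained in $D$.

If the whole list was stored, this is exact. Otherwise, let $b$ be the size of the last stored set. At most $d/b$ unstored sets lie in $D$, so $0\le\hat\ell_P-\ell_P\le d/b$. The stored sets not contained in $D$ have total size at least $d/\delta$, so $\ell_P\ge d/(\delta b)$. □

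**Theorem 1.** *Let $K\ge d$ and $|S\triangle S'|\le d$. With high probability:*

*(a) sketches of size $\tilde O(K)$ give $RF_\cap(T,T')$ exactly, unless the decoder declines;*

*(b) sketches of size $\tilde O(Kd/\varepsilon)$ give $(1\pm\varepsilon)$-approximations of $RF_D(T,T')$ for all admissible $D$, unless the decoder declines.*

*In both cases the decoder declines only if $RF_D(T,T')>K$ for every admissible $D$. The time per answer obeys the same bound as the size.*

*Proof.* For (a), use Lemma 3 without summaries, run Day's algorithm on $V$ and $V'$, and apply Lemma 4.

For (b), use the summaries of Lemma 5 with $\delta=\varepsilon/5$. Since $4\delta<1$, we have $\hat\ell_P=\ell_P$ whenever $\ell_P\le4$, so $V$ and $V'$ are built correctly. A displaced token with $\ell_P\ge5$ contributes an error of at most $\delta\ell_P\le\varepsilon(\ell_P-3)$. By Lemma 4, these errors sum to at most $\varepsilon\,RF_D(T,T')$. □

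### 3.3 Labels from Which Taxa Can Be Erased

Choose independent uniform $\theta_u\in\mathbb F_p$ for the taxa $u$, and label a cluster $C$ by
$$L(C)=\sum_{u\in C}\theta_u\,(1,u,\dots,u^d)\in\mathbb F_p^{d+1}.$$
These labels accumulate by addition during a traversal of the tree. Once $D$ is known, form $g_D(X)=\prod_{u\in D}(X-u)$, which takes time $\tilde O(d)$ with fast polynomial multiplication. The inner product of its coefficient vector with $L(C)$ is
$$h_D(C)=\sum_{u\in C\setminus D}\theta_u\,g_D(u).\tag{1}$$
The terms $\theta_ug_D(u)$ with $u\notin D$ are independent and uniform. Hence, for fixed $T$, $T'$, and $D$, with high probability two clusters have the same value of $h_D$ exactly when they agree outside $D$. Because (1) is linear in $L(C)$, it can be applied to labels that have already been summed into a linear sketch.

### 3.4 Large Distances

From now on, let $K=\lceil1800\,dH_n/\varepsilon\rceil$; we make no attempt to optimize constants. In this subsection we fix $T$, $T'$, and an admissible $D$. We write $U=T|Y$ and $U'=T'|Y$, and we assume $k=RF(U,U')\ge K$.

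For two labels to cancel, the trees must store them at the same index, and that index must be chosen without knowing $D$. Put all taxa in a uniformly random order, and root each tree at its first taxon.

**Definition 3.** *The* key *of an edge with cluster $C$ is the triple $(x,y,z)$ in which*

- *$x$ is the first taxon of $C$;*
- *$y$ is the first taxon of the child cluster of $C$ that avoids $x$, or $y=x$ if $C=\{x\}$;*
- *$z$ is the first taxon of the sibling cluster of $C$, or the root if there is no sibling.*

*The* name *of the edge is $(x,y)$. The edges with a given $x$ form the* chain *of $x$.*

A chain is a path going up from the leaf $x$. The edge named $(x,y)$ is the lowest edge of this chain whose cluster contains $y$, so names are distinct within a tree. The next edge of the chain above $(x,y,z)$ is the edge named $(x,z)$, if there is one. Thus adjacency along a chain can be read from the keys.

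An edge of $T$ or $T'$ is *dirty* if its key mentions a taxon of $D$, and *clean* otherwise. Let $\lambda$ be the total number of dirty edges.

**Lemma 6.** *With probability at least $0.98$, the trees $T,T',U,U'$ have the same root and $\lambda\le\varepsilon k/3$.*

*Proof.* The first taxon of $S\cup S'$ lies in $D$ with probability at most $d/k\le0.01$. Condition on its being a given taxon of $Y$; the other taxa of $S\cup S'$ are still in uniform order.

The clusters containing a given taxon have distinct sizes, so that taxon is first in at most $H_n$ of them in expectation. An edge is dirty only if its cluster, a child cluster, or the sibling cluster has its first taxon in $D$. Each such cluster accounts for at most three edges, so $\mathbb E\lambda\le6dH_n$. By Markov's inequality, $\lambda\le600dH_n\le\varepsilon k/3$ with probability at least $0.99$. □

Fix such an order. A clean edge of $T$ with cluster $C$ corresponds to an edge of $U$ with cluster $C\setminus D$ and the same key, because $x$, $y$, and $z$ survive the deletion. We identify these two edges, and likewise for $T'$ and $U'$. The other edges of $U$ and $U'$ are *lost*. Restriction does not add edges, so at most $\lambda$ edges are lost.

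Clusters now refer to $U$ and $U'$. A clean edge is *cancelled* if the other tree has a clean edge with the same key and cluster, and it is *visible* otherwise. A *twin* is a cluster that belongs to a visible edge in each tree. Twins are the obstacle to a simple count: they are shared, but their keys differ. Let $N$ be the number of visible edges in the two trees together, and let $W$ be the number of twins.

**Lemma 7.**

*(a) If an edge of $U$ and an edge of $U'$ have the same key, and one of their clusters is shared, then their clusters are equal.*

*(b) At most $11k$ edges are visible or lost.*

*(c) $|N-2W-2k|\le\lambda$.*

*Proof.* (a) Let the key be $(x,y,z)$ and the clusters $C$ and $C'$, where $C$ is also a cluster of $U'$. Both contain $x$, so they are nested. If $C\subsetneq C'$, then $C$ lies in the child of $C'$ that avoids $y$, although $y\in C$. If $C'\subsetneq C$, then $C$ contains the sibling of $C'$, although $z\notin C$.

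(b) If a cluster is shared together with whichever of its children, sibling, and parent exist, then it has the same key in both trees. This fails for at most $5k$ edges of each tree. Any other edge is cancelled unless it or its counterpart is lost. The total is at most $10k+2\lambda\le11k$.

(c) Each of the $2k$ edges with an unshared cluster is visible unless it is lost. A visible edge with a shared cluster either belongs to a twin or has a lost counterpart. So each lost edge changes $N-2W$ from $2k$ by at most one. □

To count twins by sampling, the two trees must select the same twins without seeing each other. We arrange this through a name that occurs a short way below the twin in both trees.

**Definition 4.** *Let a twin have edges $e_0$ and $e'_0$. Let $e_1,e_2,\dots$ and $e'_1,e'_2,\dots$ be the successive edges below them on their chains. A* link *is a pair $(i,i')$ such that $e_0,\dots,e_i$ and $e'_0,\dots,e'_{i'}$ are all visible and $e_i$ and $e'_{i'}$ have the same name. Its* span *is $1+\max\{i,i'\}$. The* best *link has the least span, with ties broken by $i$. Its name and span are the* anchor *and* span *of the twin.*

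**Lemma 8.** *At most $\lambda$ twins have no link. The other twins have distinct anchors, and their spans sum to at most $11k$.*

*Proof.* Let $C$ be a twin with first taxon $x$. If $C=\{x\}$, then $(0,0)$ is a link, and we call the edge of $C$ its *block* in each tree.

Otherwise, let $C_0$ be the largest shared cluster with $x\in C_0\subsetneq C$. In each tree, the block of $C$ consists of the edges of the chain of $x$ that lie above $C_0$, up to and including the edge of $C$. An edge named $(x,y)$ lies in the block exactly when $y\in C\setminus C_0$. Blocks of distinct twins are disjoint, and every edge of a block is visible or lost.

If $y^*$ is the first taxon of $C\setminus C_0$, both blocks contain an edge named $(x,y^*)$. So if neither block has a lost edge, there is a link inside the blocks. This proves the first claim.

The two ends of a link have the same name, so they are both inside the blocks or both below them. A link below the blocks requires all block edges to be visible, and then the link through $y^*$ is better. Hence the best link ends inside the blocks. The anchors are therefore distinct, and each span is at most the size of the larger block. Lemma 7(b) bounds the sum. □

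**Sampling.** For a parameter $q>0$, give every possible name $\alpha$ an independent radius $\rho(\alpha)\in\{0,\dots,n\}$ with
$$\Pr[\rho(\alpha)\ge t]=\pi_t:=\min\{1,q/t\}\qquad(1\le t\le n).$$
Define
$$Z_q=\sum_{e\text{ visible}}\frac{\mathbf 1[\rho(\text{name of }e)\ge1]}{2\pi_1}\;-\sum_{\substack{\text{twins with anchor }\alpha\\ \text{and span }t}}\frac{\mathbf 1[\rho(\alpha)\ge t]}{\pi_t}.$$
By Lemmas 7(c) and 8, $|\mathbb EZ_q-k|\le3\lambda/2\le\varepsilon k/2$.

The variable $\mathbf 1[\rho\ge t]/\pi_t$ has variance $1/\pi_t-1\le t/q$. A name belongs to at most two visible edges, so the first sum has variance at most $N/(2q)$. By Lemma 8, the second has variance at most $11k/q$. Hence $\operatorname{Var}Z_q\le33k/q$, and Chebyshev's inequality gives
$$\Pr\bigl[\,|Z_q-k|>\varepsilon k\,\bigr]\le\frac{132}{q\,\varepsilon^2k}.\tag{2}$$

**Encoding.** The *window* of $\alpha$ in $T$ consists of the edges that are fewer than $\rho(\alpha)$ steps from the edge named $\alpha$ along its chain. It is empty if no edge has that name.

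We use two vectors indexed by pairs (name, key). For each $\alpha$ and each edge $e$ in its window, put $1$ in the first vector at index $(\alpha,\text{key of }e)$. At the same index in the second vector, put the label $L$ of the cluster of $e$ in $T$. Neither vector depends on $D$.

Let $I$ be the difference of the first vectors of $T$ and $T'$. Let $J$ be the difference of their second vectors after the map (1) is applied.

**Lemma 9.** *The expected number of indices at which $I$ or $J$ is nonzero is at most $72\,qkH_n$.*

*Proof.* Call an edge of $T$ or $T'$ *irregular* if it is dirty or visible. There are at most $12k$ irregular edges. Suppose first that all radii equal $t$. At most $24tk$ entries have an irregular edge $e$, and at most $24tk$ entries lie in a window centered at an irregular edge.

In every other nonzero entry, $\alpha$ names a cancelled edge, and $e$ is a cancelled edge that lies in only one of the two windows of $\alpha$. Cancelled edges occur in the same order on both chains, since their clusters are nested. Suppose that, on one side of $\alpha$, one window contains $j>0$ more cancelled edges than the other. The other window then does not reach the end of its chain, so it has its full $t-1$ edges on that side, and at least $j$ of them are irregular. These entries therefore also number at most $24tk$.

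The total is at most $72tk$. The entries with name $\alpha$ depend on no radius other than $\rho(\alpha)$, and the radii have a common distribution with mean at most $qH_n$. Averaging over $t$ proves the claim. □

**Lemma 10.** *If $h_D$ distinguishes all distinct clusters of $U$ and $U'$, then $Z_q$ can be computed from $I$, $J$, and $D$ in time nearly linear in the number of nonzero entries and $d$.*

*Proof.* Discard the keys that mention $D$, and treat each name $\alpha$ separately. Let $A$ consist of the keys with $I=1$, together with those with $I=0$ and $J\ne0$. Define $A'$ in the same way with $I=-1$. Then $A$ is a subset of the window in $T$ that contains all its visible edges, and similarly for $A'$. No cancelled key lies in both $A$ and $A'$.

If $\rho(\alpha)\ge1$, a cancelled edge named $\alpha$ lies in both windows and so appears in neither set. The keys in $A$ and $A'$ that begin with $\alpha$ therefore give the first sum in $Z_q$.

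A key with $I=1$ and a key with $I=-1$ whose $J$-values are opposite are different keys for the same cluster, so they form a twin. Conversely, by Lemma 7(a), neither key of a twin occurs in the other tree. So a twin whose edges lie in the two windows is recognized in this way.

Suppose that, descending from a recognized twin $C$ through $A$ and through $A'$, we reach a common name $(x,y)$. We claim that this is a link. If an edge of one descent were cancelled, its cluster would contain $x$ and $y$ and lie in $C$. Its counterpart would then belong to the other descent, and its key would lie in both $A$ and $A'$, which is impossible.

Moreover, if $C$ has a link with name $\alpha$ and span $t\le\rho(\alpha)$, then all its links of span at most $t$ lie in the windows of $\alpha$. We can therefore decide whether the link through $\alpha$ is the best one.

Finally, an anchor lies in the block of its twin, so the only twin that $\alpha$ can anchor is the lowest one at or above $\alpha$. The decoder climbs from $\alpha$ through $A$ to the first recognized twin and finds its best link within $A$ and $A'$. It counts $1/\pi_t$ if that link has name $\alpha$ and span $t\le\rho(\alpha)$. This gives the second sum, using only sorting and a constant number of scans of $A$ and $A'$. □

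**Theorem 2.** *There is a sketch of size $\tilde O(d/\varepsilon^2)$ with the following property. For all $T,T'$ and each admissible $D$ with $RF_D(T,T')\ge K$, a decoder given the two sketches and $D$ returns a $(1\pm\varepsilon)$-approximation of $RF_D(T,T')$ with probability at least $0.9$, in time $\tilde O(d/\varepsilon^2)$.*

*Proof.* Let $c_0=26400$ and $s=\lceil14400\,c_0H_n/\varepsilon^2\rceil$. For every power of two $q$ in $[1/n,\,2c_0/\varepsilon^2]$, sketch the two vectors by Lemma 1, using the same linear map for all $d+1$ coordinates of the labels. The decoder subtracts the sketches and applies (1), obtaining the images of $I$ and $J$. It returns $Z_q$ for the largest $q$ at which both are recovered.

Let $q^*$ be the power of two in $[c_0/(\varepsilon^2k),\,2c_0/(\varepsilon^2k))$. By Lemma 9 and Markov's inequality, the vectors for $q^*$ have at most $s$ nonzero entries with probability at least $0.99$. In that case the chosen $q$ is at least $q^*$. Summing (2) shows that all $Z_q$ with $q\ge q^*$ are accurate, except with probability $264/c_0=0.01$. Lemma 6 fails with probability at most $0.02$. Label collisions and errors in Lemma 1 can be given total probability below $0.01$. □

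### 3.5 The Algorithm

The sketch of a tree combines the sketch of Theorem 1 with independent copies of the sketch of Theorem 2. To compare two trees:

1. try to recover their outlines, and on success answer as in Theorem 1;
2. otherwise, return the median of the estimates of Theorem 2.

This procedure gives our two main results.

**Theorem 3 (missing taxa).** *There is a sketch of size $\tilde O(d/\varepsilon^2)$ such that, for any two binary trees whose taxon sets differ in at most $d$ taxa, their sketches yield a $(1\pm\varepsilon)$-approximation of $RF_\cap$ with high probability, in time $\tilde O(d/\varepsilon^2)$.*

*Proof.* Use Theorem 1(a) and $O(\log n)$ copies of Theorem 2. Also sketch the indicator vector of the taxon set by Lemma 1 with $s=d$, so that the decoder learns $D=S\triangle S'$. With high probability, step 1 is correct whenever it answers, and it answers if $RF_\cap\le K$. If $RF_\cap>K$, the median in step 2 is correct with high probability, by a Chernoff bound. □

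**Theorem 4 (pruned taxa).** *There is a sketch of size $\tilde O(d^2/\varepsilon^2)$ such that, for any two binary trees, with high probability their sketches yield $(1\pm\varepsilon)$-approximations of $RF_D$ for all admissible $D$ simultaneously. Each query takes time $\tilde O(d^2/\varepsilon^2)$.*

*Proof.* Use Theorem 1(b) and $O(d\log n)$ copies of Theorem 2. If some admissible $D$ has $RF_D\le K$, step 1 answers every query. Otherwise, Theorem 2 applies to every admissible $D$, and we can make each median fail with probability at most $n^{-c}(n+1)^{-d}$. There are at most $(n+1)^d$ admissible sets, so a union bound finishes the proof. □

Since Theorem 4 covers all sets at once, each query may depend on earlier answers, as in a search for rogue taxa.

Either sketch can be built in expected time $\tilde O(n)$ times its size bound: the records take time $\tilde O(n)$, and the windows for a given $q$ have expected total length $O(nqH_n)$. Taking medians over $O(\log m)$ repetitions gives the following consequence.

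**Corollary 1.** *Given $m$ binary trees whose taxon sets differ pairwise in at most $d$ taxa, all distances $RF_\cap$ can be approximated within $1\pm\varepsilon$, with high probability, in expected time $\tilde O\bigl((mn+m^2)\,d\,\varepsilon^{-2}\log m\bigr)$.*

## 4 Lower Bounds and Tradeoffs

In the *index problem*, Alice holds $b$ bits and sends one message to Bob, who must report the bit at a position that only he knows. Success with probability $2/3$ requires a message of $\Omega(b)$ bits, even with shared randomness [Kremer et al. (1999)].

**Theorem 5.** *Let $n\ge5$ and $d\ge2$. Consider sketches of binary trees that yield a $(1\pm\varepsilon)$-approximation with probability at least $2/3$ on each input.*

*(a) For $RF_\cap$ with $|S\triangle S'|\le d$, the sketches need $\Omega(\min\{n,d/\varepsilon\})$ bits.*

*(b) For $RF_D$ with an admissible $D$ given to the decoder, they need $\Omega(\min\{n,d^2/\varepsilon\})$ bits, even if $S=S'$ and only one query is asked.*

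*Merely deciding whether the distance is zero requires $\Omega(\min\{n,d\})$ and $\Omega(\min\{n,d^2\})$ bits, respectively.*

*Proof.* Write $(Q_1,\dots,Q_j)$ for the rooted tree obtained by joining $Q_1$ to $Q_2$, the result to $Q_3$, and so on. We build trees from gadgets on disjoint sets of taxa, joined in a fixed order and rooted at one extra taxon. The distance is then the sum over the gadgets of their numbers of unshared clusters.

(a) Choose positive integers $h\le d$ and $g\le1/(4\varepsilon)$ with $4gh\le n$ and $gh=\Omega(\min\{n,d/\varepsilon\})$. There are $g$ gadgets, each with its own taxa $a,w_1,\dots,w_h,u_1,\dots,u_h$. Alice has one bit for each $u$-taxon. Her gadgets are
$$(a,\ \text{the }u\text{-taxa with bit }1,\ w_1,\dots,w_h,\ \text{the }u\text{-taxa with bit }0).$$
She sends the sketch of her tree.

Suppose Bob wants the bit of $u_c$ in some gadget. He builds that gadget as $(a,u_c,w_1,\dots,w_h)$, omitting $h-1$ taxa. He builds every other gadget as $(w_1,\dots,w_h,u_1,\dots,u_h,a)$.

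Each other gadget contributes exactly $2h-1$, since its proper nonsingleton clusters all contain $a$ in Alice's tree and all avoid $a$ in Bob's. The chosen gadget contributes $0$ if the bit is $1$, and $h$ otherwise. So the distance is $F=(g-1)(2h-1)$ or $F+h$. Since $\varepsilon(2F+h)<4\varepsilon gh\le h$, a $(1\pm\varepsilon)$-approximation distinguishes these values. This solves the index problem on $gh$ bits.

(b) Choose positive integers $h\le d/2$ and $g\le1/(4\varepsilon)$ with $5gh^2\le n$ and $gh^2=\Omega(\min\{n,d^2/\varepsilon\})$. There are $h$ gadgets. Each has taxa $a$ and $z$, together with $g$ groups, each consisting of a taxon $w$ and taxa $u_1,\dots,u_h$. Alice again has one bit for each $u$-taxon.

Let $Q_i$ be any rooted binary tree on the taxon $w$ of group $i$ and the $u$-taxa of that group with bit $1$. Let $E$ list the remaining $u$-taxa of the gadget. Alice builds both $T$ and $T'$, with gadgets
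$$(a,z,Q_1,\dots,Q_g,E)\qquad\text{and}\qquad(a,Q_1,\dots,Q_g,z,E),$$
and sends both sketches.

To read the bit of $u_c$ in some group, Bob deletes the other $h$ taxa of that group and the taxon $z$ of every other gadget. This is $2h-1\le d$ taxa in all. The other gadgets become identical in the two trees. The chosen gadget contributes the number of its subtrees $Q_i$ that survive, which is $g$ if the bit is $1$ and $g-1$ otherwise. Since $\varepsilon(2g-1)<1$, Bob learns the bit. This solves the index problem on $gh^2$ bits.

For the last claim, take $g=1$ in both constructions, so that one of the two possible distances is zero. □

The gap between the two problems comes from who chooses the deleted set. In (a), the two trees determine it. In (b), one pair of sketches must be ready for each of $\Theta(d)$ misplaced taxa to be the one that remains, and each of these choices exposes $\Theta(d)$ new bits. Table 1 collects the bounds.

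**Table 1: Cost of comparing two binary trees**

| Method | Deleted taxa | Result | Size and time per comparison | Lower bound on size |
|---|---|---|---|---|
| Restriction and Day's algorithm | any | exact | $\tilde O(n)$ | $\Omega(n)$ |
| Pattengale et al. (2007) | none | approximate | $\tilde O(1/\varepsilon^2)$ | |
| Theorem 3 | $S\triangle S'$, at most $d$ | approximate | $\tilde O(d/\varepsilon^2)$ | $\Omega(\min\{n,d/\varepsilon\})$ |
| Theorem 4 | any admissible set | approximate | $\tilde O(d^2/\varepsilon^2)$ | $\Omega(\min\{n,d^2/\varepsilon\})$ |

## 5 Conclusion

Comparing binary trees in sublinear time does not require their taxon set to be fixed in advance. For constant accuracy and up to logarithmic factors, tolerating $d$ missing taxa costs $d$ bits per tree, and allowing the user to prune $d$ taxa costs $\min\{n,d^2\}$. Sketches thus remain shorter than the trees for nearly $n$ missing taxa, but only for about $\sqrt n$ freely pruned ones.

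A factor of $1/\varepsilon$ separates our upper and lower bounds. Our upper bounds also do not cover unresolved trees, where contracting one edge can change many pieces at once. Finally, the results are asymptotic: we have not implemented the sketches, and their constants and logarithmic factors would have to be reduced for practical use.

## References

[Aberer et al. (2013)] Aberer, A., Krompass, D., Stamatakis, A., 2013. Pruning rogue taxa improves phylogenetic accuracy: an efficient algorithm and webservice. Syst. Biol. 62, 162–166.

[Allen and Steel (2001)] Allen, B., Steel, M., 2001. Subtree transfer operations and their induced metrics on evolutionary trees. Ann. Comb. 5, 1–15.

[Amenta et al. (2003)] Amenta, N., Clarke, F., St. John, K., 2003. A linear-time majority tree algorithm. In: Proc. WABI'03, LNCS 2812.

[Bansal (2020)] Bansal, M., 2020. Linear-time algorithms for phylogenetic tree completion under Robinson–Foulds distance. Algorithms Mol. Biol. 15, 6.

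[Bhattacharya and Koucký (2023)] Bhattacharya, S., Koucký, M., 2023. Locally consistent decomposition of strings with applications to edit distance sketching. In: Proc. STOC'23. arXiv:2302.04475.

[Broder (1997)] Broder, A., 1997. On the resemblance and containment of documents. In: Proc. Compression and Complexity of Sequences, pp. 21–29.

[Chazelle et al. (2005)] Chazelle, B., Rubinfeld, R., Trevisan, L., 2005. Approximating the minimum spanning tree weight in sublinear time. SIAM J. Comput. 34, 1370–1379.

[Cotton and Wilkinson (2007)] Cotton, J., Wilkinson, M., 2007. Majority-rule supertrees. Syst. Biol. 56, 445–452.

[Day (1985)] Day, W., 1985. Optimal algorithms for comparing trees with labeled leaves. J. Classif. 2, 7–28.

[Forney (1965)] Forney, G., 1965. On decoding BCH codes. IEEE Trans. Inform. Theory 11, 549–557.

[Goodrich and Mitzenmacher (2011)] Goodrich, M., Mitzenmacher, M., 2011. Invertible Bloom lookup tables. In: Proc. 49th Allerton Conf., pp. 792–799.

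[Karp and Rabin (1987)] Karp, R., Rabin, M., 1987. Efficient randomized pattern-matching algorithms. IBM J. Res. Dev. 31, 249–260.

[Koucký and Saks (2024)] Koucký, M., Saks, M., 2024. Almost linear size edit distance sketch. In: Proc. STOC'24. arXiv:2406.11225.

[Kremer et al. (1999)] Kremer, I., Nisan, N., Ron, D., 1999. On randomized one-round communication complexity. Comput. Complexity 8, 21–49.

[Pattengale et al. (2007)] Pattengale, N., Gottlieb, E., Moret, B., 2007. Efficiently computing the Robinson-Foulds metric. J. Comput. Biol. 14, 724–735.

[Pattengale et al. (2011)] Pattengale, N., Aberer, A., Swenson, K., Stamatakis, A., Moret, B., 2011. Uncovering hidden phylogenetic consensus in large data sets. IEEE/ACM Trans. Comput. Biol. Bioinform. 8, 902–911.

[Pugh (1990)] Pugh, W., 1990. Skip lists: a probabilistic alternative to balanced trees. Commun. ACM 33, 668–676.

[Robinson and Foulds (1981)] Robinson, D., Foulds, L., 1981. Comparison of phylogenetic trees. Math. Biosci. 53, 131–147.
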